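# One-sided Gaussian hypothesis testing and quantum illumination with unknown reflectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed false-alarm probability, the miss exponent of quantum illumination exceeds that of a coherent-state transmitter by a factor that diverges as the signal is dimmed. We show that this divergence requires exact knowledge of the target's reflectivity. For a target of known phase whose reflectivity lies in a given interval, in a thermal background of known brightness $N_B$, we find an explicit formula for the best worst-case miss exponent per transmitted photon. The optimization covers all transmitters and receivers, with any number of modes, quantum memory and feedback. When only a small lower bound $\eta_0$ on the reflectivity is known and the false-alarm probability is small, the optimum is asymptotically $(\pi^2/2)\eta_0/(1+N_B)$, and dim two-mode squeezed vacuum attains it. The quantum advantage is then at most $\pi^2/2$, about 6.9 dB, with equality in the bright-background limit. If the phase is also unknown, the advantage disappears for weak targets. We also determine the second-order asymptotics for testing a pure Gaussian state against all of its displacements beyond a threshold along a known direction. Both terms are $\pi^2/4$ times those of homodyne detection.

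---

*Introduction*—A detector can raise a false alarm (a Type-I error) or miss a signal (a Type-II error). In radar one usually fixes the false-alarm probability $\varepsilon$ and minimizes the miss probability $\beta$. For $M$ copies of one of two known quantum states, quantum Stein's lemma and its refinements [1, 2] give

$$-\ln\beta=MD+\sqrt{MV_D}\,\Phi^{-1}(\varepsilon)+O(\ln M),\tag{1}$$

where $D$ is the relative entropy, $V_D$ is its variance, and $\Phi$ is the standard normal distribution function.

Wilde, Tomamichel, Lloyd and Berta [3] computed $V_D$ for Gaussian states and applied (1) to quantum illumination [4, 5]. There a signal of $N_S$ photons per mode probes a target of reflectivity $\eta$ in a background of $N_B$ photons per mode. For coherent states, and for two-mode squeezed vacuum with $N_B\gg1$, they found

$$D_{\rm coh}=\eta N_S\ln\Big(1+\frac1{N_B}\Big),\qquad D_{\rm QI}\simeq\frac{\eta N_S(N_S+1)}{N_B}\ln\Big(1+\frac1{N_S}\Big).\tag{2}$$

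The ratio $D_{\rm QI}/D_{\rm coh}$ diverges as $N_S\to0$. In the symmetric-error setting, by contrast, the advantage is a factor of four [5].

These exponents allow the receiver to depend on $\eta$. A detector is more naturally required to find every target with $\eta\ge\eta_0$. For a classical signal in Gaussian noise this costs nothing, since one threshold test is optimal for all amplitudes. Optimal quantum measurements, however, are tuned to the alternative [6], and it is not clear how much of (2) survives.

Here we answer this question exactly. For a weak target of known phase, the factor $\ln(1+1/N_S)$ is replaced by the constant $\pi^2/2$, and no choice of transmitter can raise it. This is a limiting case of a formula that holds for every interval of reflectivities and every $N_B>0$. We begin with the underlying problem for Gaussian states, where we obtain the counterpart of (1) for pure states. Complete proofs are in the appendices.

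*Related work*—For composite alternatives in finite dimensions, Berta, Brandão and Hirche [7] expressed the Stein exponent as a regularized relative entropy and showed that it can lie below every pairwise relative entropy. Mosonyi, Szilágyi and Weiner [8] found such gaps with only two alternatives, and showed that finite sets of pure states have none. Gaussian tests with an unknown phase were studied in [9].

De Palma and Borregaard [10] proved that two-mode squeezed vacuum is the optimal probe for a known target when the roles of the two errors are exchanged. Nair and Gu [11] bounded the output fidelity for arbitrary probes. Their bound limits the symmetric-error exponent, but becomes vacuous at fixed $\varepsilon$ for large photon numbers. Zhuang, Zhang and Shapiro [12] treated a known target at fixed $\varepsilon$, and also Rayleigh fading, for which the error does not decay exponentially. Shiraiwa and Kukita [13] showed that an unknown phase removes the weak-target advantage in the symmetric-error setting if every copy is measured separately and identically. To our knowledge, no finite bound on the miss exponent per photon was known for the problem studied here.

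Several of our tools are borrowed. We remove the thermal noise from the converse as in [11], and our receivers begin with the correlation-to-displacement conversion of Shi, Zhang and Zhuang [14]. We also use the outer-function factorization of prediction theory [15], Hörmander's estimate [16] as it is used for Bergman kernels [17], and the hodograph method for free boundaries [18].

*Gaussian states and illumination strategies*—We take $[\hat q,\hat p]=i$, so that the vacuum has covariance matrix $I/2$. We write $|x\rangle$ for the coherent state of real amplitude $x$.

As in [3, 5], the return mode contains $N_B>0$ noise photons whether or not the target is present. A target of reflectivity $\eta\le1$ and phase $\vartheta$ then acts as a pure-loss channel with amplitude

$$z=\sqrt\tau\,e^{i\vartheta},\qquad\tau\equiv\frac{\eta}{1+N_B},\tag{3}$$

followed by a quantum-limited amplifier of gain $1+N_B$ [11]. The null hypothesis is $z=0$. The alternative is that $z$ lies in a given set $K$ and is the same in every use of the channel.

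A *strategy* uses the channel any finite number of times and ends with a binary measurement. Between uses it may apply any quantum operation to the return and a memory. Let $P(z)$ be its probability of declaring the target absent, and define

$$\beta_\varepsilon(n,K)\equiv\inf\ \sup_{z\in K}P(z).\tag{4}$$

The infimum is over strategies with $P(0)\ge1-\varepsilon$ that transmit at most $n$ photons in total, on average, when the target is absent. Our constructions are nonadaptive, so they meet this budget under every hypothesis.

*One-sided testing of Gaussian states*—Let $\rho$ be a Gaussian state with covariance matrix $V$, and let $\rho_t$ be $\rho$ with its mean vector shifted by $t\gamma$, where $\gamma\ne0$. Put $F\equiv\gamma^TV^{-1}\gamma$.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Let $\beta$ be the least worst-case Type-II error for testing $\rho^{\otimes M}$ against $\{\rho_t^{\otimes M}:t\ge1\}$ with Type-I error at most $\varepsilon$. If $\rho$ is pure, then*

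$$-\ln\beta=\frac{\pi^2}{4}\Big[\frac{MF}{2}+\sqrt{MF}\,\Phi^{-1}(\varepsilon)\Big]+O(\ln M).\tag{5}$$

*If $\rho$ is mixed, the right-hand side is an upper bound on $-\ln\beta$.*

Homodyne detection of the quadrature along $V^{-1}\gamma$ gives a normal variable with variance $F$ and mean shift $tF$, and so attains the bracket in (5). Thus no measurement improves on the homodyne exponent by more than a factor of $\pi^2/4$. This holds even for pure states, where every pairwise relative entropy is infinite.

To attain (5), one first concentrates the displacement in a single mode, so that the alternatives become $|x\rangle$ with $x\ge A\equiv\sqrt{MF}/2$. One then applies the phase gate $e^{i\theta(-\sqrt2\hat p)}$ and measures $\hat q$, where

$$\theta(k)=\frac1{4\pi}\Big[2Lk+(L^2-k^2)\ln\Big|\frac{L+k}{L-k}\Big|\Big],\qquad L\approx\pi A.\tag{6}$$

Apart from a shift, the gate hardly changes the bulk of the vacuum noise. It does, however, suppress the tail lying more than $A$ below the centre from about $e^{-2A^2}$ to about $e^{-\pi^2A^2/2}$. Appendix A proves this, and uses the same gate to prove the converse.

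*Application to quantum illumination*—Let $\phi(z)\equiv-\ln(1-|z|^2)$ on the unit disc. Call $\psi$ a *profile* if $\psi\ge0$, $\psi(0)=0$, and $\phi-\psi$ is subharmonic. Set

$$C(K)\equiv\sup_{\text{profiles }\psi}\ \inf_{z\in K}\psi(z).\tag{7}$$

**Theorem 2.** *Let $K$ be a compact connected set of amplitudes (3) with more than one point and $0\notin K$. For every $\varepsilon\in(0,1)$,*

$$\lim_{n\to\infty}-\frac1n\ln\beta_\varepsilon(n,K)=\frac{C(K)}{1-\varepsilon},\tag{8}$$

*and nonadaptive strategies attain this limit.*

The reason is that, once the number $p$ of lost photons is fixed, every probability amplitude of a strategy is $(1-|z|^2)^{p/2}$ times a holomorphic function of $z$. Appendix B turns this into the converse, and Appendix C builds a strategy from any profile. The factor $1/(1-\varepsilon)$ is available to every transmitter: with probability just below $\varepsilon$, send nothing and raise an alarm. We therefore compare transmitters in the limit of small $\varepsilon$.

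Our main result evaluates $C(K)$. For $0<a<b$, define a measure on $(0,a)$ and a function by

$$d\mu(s)\equiv\frac{\arctan s\;ds}{\pi s\sqrt{(a^2-s^2)(b^2-s^2)}},\qquad J(s)\equiv\int_0^\infty\bigg[\frac{\sqrt{(a^2+t^2)(b^2+t^2)}}{s^2+t^2}-1\bigg]dt.$$

**Theorem 3.** *Suppose that $\eta\in[\eta_0,\eta_1]$, where $0<\eta_0<\eta_1\le1$, and put $\tau_i=\eta_i/(1+N_B)$.*

*(i) If the phase is known, so that $K=[\sqrt{\tau_0},\sqrt{\tau_1}]$, then the equations*

$$\operatorname{artanh}\sqrt{\tau_0}=\int(ab-s^2)\,d\mu,\qquad\operatorname{artanh}\sqrt{\tau_1}=\int(ab+s^2)\,d\mu\tag{9}$$

*have a solution $0<a<b$, and every solution gives*

$$C(K)=2\int s^2J(s)\,d\mu(s).\tag{10}$$

*(ii) For this $K$,*

$$C(K)\sim\frac{\pi^2}{2}\tau_0\qquad\text{as }\tau_0\to0\text{ and }\tau_1/\tau_0\to\infty,\tag{11}$$

$$C(K)\sim\frac{2\tau_0}{1-\tau_0}\ln\frac1{\tau_1-\tau_0}\qquad\text{as }\tau_1\downarrow\tau_0\text{ with }\tau_0\text{ fixed}.\tag{12}$$

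*(iii) If the phase is unknown, so that $K=\{\tau_0\le|z|^2\le\tau_1\}$, then $C(K)=-\ln(1-\tau_0)$.*

The proof is in Appendix D. The probes that we use for Theorem 2 are not Gaussian, but Appendix E shows that the usual probe suffices in the regime (11).

**Proposition 4.** *Suppose that the phase is known and $\eta\in[\eta_0,1]$. For every $\delta>0$ and all sufficiently small fixed $N_S$, there are receivers for $M$ copies of two-mode squeezed vacuum whose false-alarm probability tends to zero as $M\to\infty$, and whose worst-case miss probability is at most $\exp[-(1-\delta)\frac{\pi^2}{2}\tau_0MN_S]$ for large $M$.*

We can now compare transmitters. Coherent states with homodyne detection attain $\eta_0/(N_B+1/2)\ge\tau_0$ per photon against all $\eta\ge\eta_0$. By (2), no receiver for coherent states exceeds $\eta_0\ln(1+1/N_B)$. Both quantities are asymptotic to $\tau_0$ for large $N_B$. Taking $\eta_1=1$ and $\eta_0\to0$ in (11), the quantum advantage is therefore at most $\pi^2/2$, and it approaches $\pi^2/2$ in a bright background.

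By (12), narrowing the interval raises the exponent only logarithmically. If the phase is unknown, coherent states attain $\tau_0$ by thresholding the modulus of a heterodyne outcome. Part (iii) then bounds the advantage by $-\tau_0^{-1}\ln(1-\tau_0)=1+O(\tau_0)$, even with collective measurements and feedback.

*Discussion*—The unbounded advantage in (2) is a property of a precisely specified alternative. For a weak target in a bright background, it becomes $\pi^2/2$ when the reflectivity is only bounded below, and $1$ when the phase is unknown as well.

Theorem 2 optimizes over the number of modes. At a fixed brightness it gives an upper bound on the exponent, with $n=MN_S$, but we have not determined the exact optimum there. The exact one-sided exponent for mixed Gaussian states and the second-order term in (8) are also left open.

## References

1. F. Hiai and D. Petz, Commun. Math. Phys. **143**, 99 (1991); T. Ogawa and H. Nagaoka, IEEE Trans. Inf. Theory **46**, 2428 (2000).
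2. K. Li, Ann. Statist. **42**, 171 (2014); M. Tomamichel and M. Hayashi, IEEE Trans. Inf. Theory **59**, 7693 (2013).
3. M. M. Wilde, M. Tomamichel, S. Lloyd and M. Berta, Phys. Rev. Lett. **119**, 120501 (2017); arXiv:1608.06991.
4. S. Lloyd, Science **321**, 1463 (2008).
5. S.-H. Tan et al., Phys. Rev. Lett. **101**, 253601 (2008).
6. M. Hayashi, J. Phys. A **35**, 10759 (2002).
7. M. Berta, F. G. S. L. Brandão and C. Hirche, *On composite quantum hypothesis testing*, arXiv:1709.07268.
8. M. Mosonyi, Z. Szilágyi and M. Weiner, *On the error exponents of binary state discrimination with composite hypotheses*, arXiv:2011.04645.
9. W. Kumagai and M. Hayashi, Commun. Math. Phys. **318**, 535 (2013); L. Cohen and M. M. Wilde, arXiv:2109.01601.
10. G. De Palma and J. Borregaard, Phys. Rev. A **98**, 012101 (2018).
11. R. Nair and M. Gu, Optica **7**, 771 (2020).
12. Q. Zhuang, Z. Zhang and J. H. Shapiro, J. Opt. Soc. Am. B **34**, 1567 (2017); Phys. Rev. A **96**, 020302 (2017).
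13. K. Shiraiwa and S. Kukita, *Limits of independent and identical measurements for quantum illumination with an unknown return phase*, arXiv:2608.13997.
14. H. Shi, B. Zhang and Q. Zhuang, *Fulfilling entanglement's optimal advantage via converting correlation to coherence*, arXiv:2207.06609.
15. H. Dym and H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem* (Academic Press, 1976).
16. L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. (North-Holland, 1990), Theorem 4.4.2.
17. R. Berman, Amer. J. Math. **131**, 1485 (2009).
18. P. Ya. Polubarinova-Kochina, *Theory of Ground Water Movement* (Princeton University Press, 1962).
19. T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995), Secs. 3.4 and 4.5.

---

## Appendix A: Second-order asymptotics for a one-sided displacement

This appendix proves Theorem 1.

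*Reduction to one mode.* If $\rho$ is pure, a Gaussian unitary followed by passive optics maps $\rho_t^{\otimes M}$ to $|tA\rangle$ and vacuum modes, with $A=\sqrt{MF}/2$.

If $\rho$ is mixed, take a Gaussian purification with covariance matrix $\tilde V$ and displace it along $\tilde\gamma=\tilde V(V^{-1}\gamma\oplus0)$. The reduced states are $\rho_t$, and $\tilde\gamma^T\tilde V^{-1}\tilde\gamma=F$. Access to the purification cannot increase $\beta$.

It therefore suffices to show that, for testing $|0\rangle$ against $\{|x\rangle:x\ge A\}$ as $A\to\infty$,

$$-\ln\beta=\frac{\pi^2}2\big[A^2+A\,\Phi^{-1}(\varepsilon)\big]+O(\ln A).\tag{A1}$$

Represent states as functions of $k=-\sqrt2\hat p$. Then

$$|x\rangle=g(k)e^{ikx},\qquad g(k)=(2\pi)^{-1/4}e^{-k^2/4}.$$

In the state $|x\rangle$, the observable $\hat X=\hat q/\sqrt2=-i\partial_k$ is normal with mean $x$ and variance $1/4$. By the Paley–Wiener theorem, the spectral subspace $\{\hat X\ge x\}$ is $e^{ikx}H^2$, where $H^2$ is the Hardy space of the upper half-plane.

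*The phase gate.* For $L\ge1$ put $\lambda=e^{-L^2/4}$ and

$$Q(k)=\lambda\exp\Big(\frac1{4\pi i}\int_{-L}^L\frac{L^2-s^2}{s-k}\,ds\Big),\qquad\operatorname{Im}k>0.$$

The real part of the exponent is the Poisson integral of $(L^2-s^2)_+/4$, so $\lambda\le|Q|\le1$. On the real axis,

$$Q(k)=\max\{e^{-k^2/4},\lambda\}\,e^{i\theta(k)},$$

with $\theta$ as in (6). Since $Q-\lambda$ is bounded and $O(1/|k|)$, it lies in $H^2$.

We have $\theta(k)=L^2\theta_1(k/L)$ for a fixed absolutely continuous function $\theta_1$. This function equals $u/\pi+O(u^3)$ near $u=0$ and is $O(1/|u|)$ at infinity. Its derivative has only logarithmic singularities and is $O(u^{-2})$ at infinity. Hence

$$\Big|\theta(k)-\frac{Lk}\pi\Big|=O\Big(\frac{|k|^3}L\Big),\qquad|\theta(k)|=O\Big(\frac{L^3}{|k|}\Big),\qquad\|\theta'\|_2=O(L^{3/2}).\tag{A2}$$

Let $h=e^{i\theta}g$, and let $Z$ be the outcome of measuring $\hat X$ on $h$. The first estimate in (A2) gives $\|h-|L/\pi\rangle\|=O(1/L)$, so

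$$\Pr(Z\ge A)=\Phi(2L/\pi-2A)+O(1/L).$$

Define $L_\pm=\pi A+\frac\pi2\Phi^{-1}(\varepsilon)\pm c_\varepsilon/A$. For a large enough constant $c_\varepsilon$ and all large $A$,

$$\Pr(Z\ge A)\le\varepsilon\ \text{ if }L=L_-,\qquad\Pr(Z\ge A)\ge\varepsilon+1/A\ \text{ if }L=L_+.\tag{A3}$$

In both cases $-\ln\lambda^2=L^2/2$ equals the main term of (A1) up to $O(1)$.

*Achievability.* Take $L=L_-$, apply $e^{i\theta}$, and accept the null hypothesis if $\hat X<A$. On $|x\rangle$ the outcome is distributed as $x+Z$. So the Type-I error is at most $\varepsilon$, and every Type-II error is at most

$$\Pr(Z<0)=\operatorname{dist}(h,H^2)^2\le\big\|e^{-k^2/4+i\theta}-(Q-\lambda)\big\|_2^2 .$$

The last function equals $\lambda$ on $[-L,L]$. Elsewhere its modulus is at most $e^{-k^2/4}+\lambda\min\{2,|\theta|\}$. By (A2), $\beta=O(L^3\lambda^2)$.

*Converse.* Take $L=L_+$, and write $h=h_-+h_+$, where $h_+$ is the projection onto $\{\hat X\ge A\}$. The function $\omega=e^{-k^2/4}/|Q|$ takes values in $[0,1]$ and equals $1$ on $[-L,L]$. Define

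$$\zeta\equiv\omega e^{-i\theta}h_+=g\cdot(2\pi)^{1/4}h_+/Q .$$

Because $1/Q$ is bounded and analytic, $h_+/Q\in e^{ikA}H^2$. Thus $(2\pi)^{1/4}h_+/Q=\int_A^\infty c(x)e^{ikx}dx$ for some function $c$.

To bound $c$, let $\|f\|_*=\|f\|_2+\|f'\|_2$. A spectral projection of $\hat X$ does not increase this norm, so

$$\|h_+\|_\infty\le\|h_+\|_*\le\|h\|_*=O(L^{3/2}).$$

Also $\|Q'/Q\|_2=O(L^{3/2})$ on the real axis. The Cauchy–Schwarz inequality and Plancherel's theorem now give

$$\|c\|_1=O(\|h_+/Q\|_*)=O(L^3/\lambda),\qquad\zeta=\int_A^\infty c(x)|x\rangle\,dx.$$

Next, $g-\zeta=(1-\omega)g+\omega e^{-i\theta}h_-$. The Gaussian tail bound and (A3) give

$$\|g-\zeta\|\le\lambda+\sqrt{1-\varepsilon-1/A}.$$

Let $0\le T\le I$ accept $|0\rangle$ with probability at least $1-\varepsilon$, and accept each $|x\rangle$ with $x\ge A$ with probability at most $\beta$. Then

$$\sqrt{1-\varepsilon}\le\|T^{1/2}g\|\le\lambda+\sqrt{1-\varepsilon-1/A}+\|c\|_1\sqrt\beta .$$

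Hence $\beta$ is at least a constant times $\lambda^2A^{-8}$ for large $A$. This proves (A1). ∎

## Appendix B: Converse for arbitrary strategies

This appendix proves the upper bound in Theorem 2. We use two facts from potential theory [19].

- If a family of subharmonic functions is locally bounded above, then the upper semicontinuous regularization of its supremum is subharmonic.
- (Beurling–Nevanlinna.) Let $u\le0$ be subharmonic on the unit disc, with $\inf_{|z|=r}u\le-1$ for every $0\le r<1$. Then $u(z)\le-\frac2\pi\arcsin\frac{1-|z|}{1+|z|}$.

Consider a strategy with $M$ channel uses. Absorb the amplifiers into its operations. After dilation, it starts from a pure state $\Psi$, applies isometries $V_i$, and declares the target absent on a projector $\Pi$. The pure-loss channel has Kraus operators $(1-|z|^2)^{k/2}B_k(z)$, where, in the Fock basis,

$$B_k(z)=\sum_{j\ge0}\binom{k+j}{j}^{1/2}z^j\,|j\rangle\langle k+j| .$$

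This series converges in norm locally uniformly on the disc. Therefore

$$P(z)=\sum_{\mathbf k}(1-|z|^2)^{|\mathbf k|}\|f_{\mathbf k}(z)\|^2,\qquad f_{\mathbf k}(z)=\Pi V_MB_{k_M}(z)\cdots V_1B_{k_1}(z)\Psi,\tag{B1}$$

where $|\mathbf k|=\sum_ik_i$ and each $f_{\mathbf k}$ is holomorphic. At $z=0$ the index $k_i$ counts the photons in the $i$th signal. The constraints thus imply

$$\sum_{\mathbf k}\|f_{\mathbf k}(0)\|^2\ge1-\varepsilon,\qquad\sum_{\mathbf k}|\mathbf k|\,\|f_{\mathbf k}(0)\|^2\le n.$$

Let $p=\lfloor n/(1-\varepsilon)\rfloor+1$ and

$$U_n(z)=\frac1p\ln\sum_{|\mathbf k|\le p}\|f_{\mathbf k}(z)\|^2 .$$

This is subharmonic, being a multiple of the logarithm of the norm of a holomorphic vector function. Equation (B1) and Markov's inequality give

$$U_n\le\phi+\frac1p\ln P,\qquad U_n(0)\ge\frac1p\ln\frac{1-\varepsilon}{p+1}.\tag{B2}$$

Neither bound depends on $M$.

Suppose that the upper limit of $-\frac1n\ln\beta_\varepsilon(n,K)$ exceeds $E/(1-\varepsilon)$, where $E>0$. Then (B2) provides a sequence with $U_n\le\phi$ everywhere, $U_n\le\phi-E$ on $K$, and $U_n(0)\to0$. Let $U$ be its regularized supremum. Then $U$ is subharmonic, $U\le\phi$, and $U(0)=0$.

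Fix $z_0\in K$ and a small disc $\Delta$ centred at $z_0$. Since $K$ is connected and is not a point, it meets every circle in $\Delta$ centred at $z_0$. Apply the Beurling–Nevanlinna bound on $\Delta$ to $(U_n-\sup_\Delta\phi)/E$. The bound is uniform in $n$ and tends to $-1$ at the centre, so $U(z_0)\le\sup_\Delta\phi-E$. Shrinking $\Delta$ gives $U(z_0)\le\phi(z_0)-E$.

Thus $\phi-U$ is a profile that is at least $E$ on $K$, and $C(K)\ge E$. ∎

## Appendix C: Nonadaptive strategies attaining the bound

We first realize any polynomial by a strategy, and then choose the polynomial.

**Lemma 5.** *Let $p\ge0$ be an integer and $W(z)=\sum_jW_jz^j$ a nonzero polynomial. Put $\nu_j=|W_j|\binom{p+j}{j}^{-1/2}$ and $\Sigma=\sum_j\nu_j$. There are nonadaptive $M$-mode strategies with mean photon number $p+\sum_jj\nu_j/\Sigma$ such that, uniformly over the amplitudes (3),*

$$P(z)\longrightarrow(1-|z|^2)^p\,|W(z)|^2/\Sigma^2\qquad(M\to\infty).$$

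*Proof.* Let $S(p+j)=\big[\nu_j/\big(\Sigma\binom{M+p+j-1}{p+j}\big)\big]^{1/2}$, with $S=0$ at all other arguments. Prepare the signal–idler state

$$\sum_{\mathbf n}S(|\mathbf n|)\,|\mathbf n\rangle|\mathbf n\rangle=S(\hat N)\exp\Big(\sum_i\hat a_{S,i}^\dagger\hat a_{I,i}^\dagger\Big)|0\rangle,$$

where $\hat N$ is the total idler photon number. This state is normalized and has the stated mean photon number.

Heterodyne all the returns and divide the outcomes by $\sqrt{1+N_B}$. This is equivalent to heterodyning before the quantum-limited amplifier. For an outcome $\xi\in\mathbb C^M$, the unnormalized idler state is

$$\pi^{-M}e^{-|\xi|^2}\,S(\hat N)\,e^{z|\xi|\hat c^\dagger}(1-|z|^2)^{\hat N}e^{\bar z|\xi|\hat c}\,S(\hat N),\qquad\hat c^\dagger=\sum_i\frac{\bar\xi_i}{|\xi|}\hat a_{I,i}^\dagger .$$

Let $e$ be the unit vector whose Fock coefficients satisfy $\bar e_j=\sqrt{\nu_j/\Sigma}\;W_j/|W_j|$, with $e_j=0$ if $W_j=0$. Declare the target absent if mode $\hat c$ is found in the state $e$ and the other $M-1$ idler modes contain exactly $p$ photons. With $\xi$ now a standard complex Gaussian vector,

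$$P(z)=\binom{M+p-2}{p}\sum_{l\ge0}(1-|z|^2)^{p+l}\;\mathbb E\,\bigg|\sum_{j\ge l}\bar e_jS(p+j)\frac{(z|\xi|)^{j-l}}{(j-l)!}\sqrt{\frac{j!}{l!}}\bigg|^2 .$$

The sums are finite. As $M\to\infty$, we have $\binom{M+r-1}{r}\sim M^r/r!$ for fixed $r$, and every moment of $|\xi|/\sqrt M$ tends to $1$. So the contribution of each $l$ is $O(M^{-l})$, and the contribution of $l=0$ has the stated limit. ∎

We use the following case of Hörmander's theorem [16]. If $u$ is subharmonic on the unit disc and $\int|f|^2e^{-u}<\infty$, then $\partial v/\partial\bar z=f$ has a solution with

$$\int|v|^2e^{-u}\le4\int|f|^2e^{-u}.$$

*Proof of the lower bound in Theorem 2.* Since $\phi$ is a profile, $C(K)>0$. Let $0<E<C(K)$, and choose a profile $\psi$ with $\inf_K\psi>E$.

For the disc automorphism $g_y(z)=(z-y)/(1-\bar yz)$, the function $\phi\circ g_y-\phi$ is harmonic. Hence $\phi-\psi\circ g_y$ is subharmonic. Define

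$$\tilde\psi=\min_{|y|\le r}\psi\circ g_y,\qquad\tilde U=\phi-\tilde\psi.$$

Then $\tilde U$ is upper semicontinuous by compactness, and so is subharmonic. Moreover $\tilde\psi\ge0$, and $\tilde\psi=0$ on $|z|\le r$. By lower semicontinuity, we can fix $r>0$ so small that $\min_K\tilde\psi>E$.

Let $\chi$ be a smooth cutoff supported in $|z|<r$ and equal to $1$ on $|z|\le r/2$. For an integer $q$, apply Hörmander's theorem with $f=\partial\chi/\partial\bar z$ and $u=q\tilde U$. On the support of $f$ we have $\tilde U=\phi\ge c$, where $c\equiv\phi(r/2)>0$. Therefore

$$\int|v|^2e^{-q\tilde U}=O(e^{-cq}).\tag{C1}$$

The function $W=\chi-v$ is holomorphic. Since $\tilde U\le\phi$, it satisfies

$$\int|W-1|^2(1-|z|^2)^q=O(e^{-cq}).\tag{C2}$$

On a disc of fixed small radius about any $z\in K$, we have $W=-v$ and $\tilde U\le\phi(z)-E$. The mean-value inequality and (C1) give

$$\sup_{z\in K}(1-|z|^2)^q|W(z)|^2=O(e^{-qE}).\tag{C3}$$

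The monomials are orthogonal for the weight in (C2), with squared norms $\frac\pi{q+1}\binom{q+1+j}{j}^{-1}$. Put $p=q+5$, so that $\binom{q+1+j}{j}/\binom{p+j}{j}\le p^4/(j+1)^4$. By (C2) and the Cauchy–Schwarz inequality,

$$\sum_j(j+1)\,|W_j-\delta_{j0}|\binom{p+j}{j}^{-1/2}=O(p^{5/2}e^{-cq/2}).\tag{C4}$$

Replacing $W$ by a Taylor polynomial of sufficiently high degree preserves (C3) and (C4).

Now apply Lemma 5, taking $M$ large enough for each $p$. By (C4), $W(0)\to1$ and $\Sigma\to1$. The resulting strategies use $p+o(1)$ photons on average, have $P(0)\to1$, and satisfy $\sup_KP=O(e^{-pE})$.

Finally, fix $0<\varepsilon'<\varepsilon$. With probability $\varepsilon'$, send vacuum and declare a target. Otherwise run the strategy above with $p=\lfloor n/(1-\varepsilon')\rfloor-1$. For large $n$ this meets both constraints in (4), with exponent at least $E/(1-\varepsilon')$. Let $E\uparrow C(K)$ and $\varepsilon'\uparrow\varepsilon$. ∎

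## Appendix D: Calculation of the exponent

This appendix proves Theorem 3.

For part (iii), the profile $\phi$ attains $-\ln(1-\tau_0)$. Conversely, for any profile, the sub-mean-value inequality for $\phi-\psi$ bounds the mean of $\psi$ on $|z|^2=\tau_0$ by the same number.

For the other parts, put

$$t_i=\operatorname{artanh}\sqrt{\tau_i},\qquad m=\frac{t_0+t_1}2,\qquad\ell=\frac{t_1-t_0}2.$$

The map $z=\tanh(m-w)$, with $w=x+iy$, takes the strip $|y|<\pi/4$ conformally onto the disc. It takes $m$ to $0$ and the segment $\mathcal I=[-\ell,\ell]$ to $K$. We have

$$\phi=\Lambda(y)+\ln|\cosh(m-w)|^2,\qquad\Lambda(y)\equiv-\ln\cos2y .$$

A profile is therefore a function $\psi\ge0$ on the strip such that $\psi(m)=0$ and $\Lambda-\psi$ is subharmonic. Equations (9) read $m=ab\int d\mu$ and $\ell=\int s^2d\mu$.

*Solvability of (9).* Write $\kappa=a/b$ and $s=a\sigma$. Then

$$ab\,d\mu=\frac{\arctan(a\sigma)\,d\sigma}{\pi\sigma\sqrt{(1-\sigma^2)(1-\kappa^2\sigma^2)}},\qquad(ab-s^2)\,d\mu=\frac{\arctan(a\sigma)}{\pi\sigma}\,\Xi(\sigma)\,d\sigma,\tag{D1}$$

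where

$$1\le\Xi(\sigma)\equiv\frac{1-\kappa\sigma^2}{\sqrt{(1-\sigma^2)(1-\kappa^2\sigma^2)}}\le\frac1{\sqrt{1-\sigma^2}}.\tag{D2}$$

For fixed $\kappa$, the quantity $ab\int d\mu$ increases strictly from $0$ to $\infty$ with $a$. So it equals $m$ at a unique value $a(\kappa)$, which is continuous in $\kappa$.

Along this curve, $\int s^2d\mu\le\kappa m$, which tends to $0$ with $\kappa$. As $\kappa\to1$ we must have $a(\kappa)\to0$, because $ab\int d\mu$ diverges for fixed $a$. Then (D2) gives $0\le m-\int s^2d\mu\le a/2\to0$. Hence $\int s^2d\mu$ takes every value in $(0,m)$, including $\ell$.

*A conformal map.* Fix a solution of (9). Let $R(k)=\sqrt{(a^2-k^2)(b^2-k^2)}$ be the branch on the upper half-plane that is positive on $(-a,a)$. On the open first quadrant define

$$w(k)=R(k)\int\frac{s^2\,d\mu(s)}{s^2-k^2}.\tag{D3}$$

Put $G(s)=s\arctan s/\sqrt{b^2-s^2}$. The identity

$$\int_0^a\frac{ds}{(s^2-k^2)\sqrt{a^2-s^2}}=\frac{i\pi}{2k\sqrt{a^2-k^2}}$$

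shows that, near $[0,a]$,

$$w(k)=\frac i2\arctan k+\frac{R(k)}\pi\int_0^a\frac{G(s)-G(k)}{s^2-k^2}\,\frac{ds}{\sqrt{a^2-s^2}}.\tag{D4}$$

The last integral is analytic near $[0,a]$. It is positive on $[0,a]$, because $G$ is strictly increasing there.

Thus $w$ is continuous on the closed quadrant, and $w=\ell+O(k^{-2})$ at infinity. With $y_*=\frac12\arctan a$, its boundary values are as follows.

- On $[0,a]$ it runs from $m$ to $iy_*$ along a graph $x=X(y)$, with $k=\tan2y$ and $X>0$ for $y<y_*$.
- On $[a,b]$ it is imaginary, and runs from $iy_*$ to $0$.
- On $[b,\infty]$ it is real, and runs from $0$ to $\ell$.
- From $i\infty$ to $0$ along the imaginary axis it is real, and runs from $\ell$ to $m$.

Let $\mathcal D_1=\{0<y<y_*,\ 0<x<X(y)\}$. The boundary curve winds once around each point of $\mathcal D_1$, and zero times around every other point off the graph and the axes. By the argument principle and the open mapping theorem, $w$ maps the quadrant conformally onto $\mathcal D_1$. By Carathéodory's theorem it is a homeomorphism of the closures, with the point at infinity included. Denote its inverse by $k(w)$.

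Let $\mathcal D=\{|y|<y_*,\ |x|<X(|y|)\}$. By (D4), $X^2$ extends to an even analytic function with simple zeros at $\pm y_*$. So $\partial\mathcal D$ is a smooth curve.

*The optimal profile.* On $\mathcal D_1$ define the harmonic function

$$U(w)=2\operatorname{Im}\int_m^wk\,dw,\qquad U_x=2\operatorname{Im}k\ge0,\qquad U_y=2\operatorname{Re}k\ge0 .$$

It is continuous on the closure, since $k=O(|w-\ell|^{-1/2})$ near $\ell$. Its normal derivative vanishes on $(0,iy_*)$ and on $(\ell,m)$. Even reflection in both axes therefore makes it harmonic on $\mathcal D\setminus\mathcal I$.

On the graph, $U_x=0$ and $U_y=2\tan2y=\Lambda'(y)$. Since $U(m)=0$, the functions $U$ and $\Lambda$ agree on $\partial\mathcal D$ together with their gradients. Extend $U$ by $\Lambda$ outside $\mathcal D$.

This extension is subharmonic. Outside $\mathcal D$ we have $\Lambda''>0$. Across $\partial\mathcal D$ it is $C^1$, so its Laplacian has no singular part there. Each point of $\mathcal I$ is a local minimum, by the signs of $U_x$ and $U_y$ and because $U_x=0$ on $\mathcal I$.

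Set $\psi_*=\Lambda-U$. This function vanishes outside $\mathcal D$ and is nonincreasing in $|x|$, so it is a profile. It is constant on $\mathcal I$. Integrating by parts along $k=it$, that constant is

$$E_*=-U(\ell)=2\int_0^\infty[w(it)-\ell]\,dt=2\int s^2J(s)\,d\mu(s).$$

*Optimality.* Suppose that a profile $\psi$ satisfies $\psi\ge E>E_*$ on $\mathcal I$. Let $\omega$ be harmonic on $\mathcal D\setminus\mathcal I$, with boundary values $1$ on $\mathcal I$ and $0$ on $\partial\mathcal D$. The function $\psi_*-\psi$ is subharmonic on this domain, so the maximum principle gives

$$\psi\ge\psi_*+(E-E_*)\omega\ge(E-E_*)\omega.$$

Since $\partial\mathcal D$ is smooth at $m$, Hopf's boundary lemma gives $\omega\ge c|w-m|$ in a small sector with vertex $m$, for some $c>0$. So the mean of $\psi$ over $|w-m|=r$ is at least a positive multiple of $r$ for small $r$.

But $\Lambda-\psi$ is subharmonic and vanishes at $m$, so this mean is at most the mean of $\Lambda$, which is $O(r^2)$. This contradiction proves (10).

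*Weak targets.* The inequalities

$$ab+t^2\le\sqrt{(a^2+t^2)(b^2+t^2)}\le\tfrac12(a^2+b^2)+t^2$$

give $0\le2s^2J(s)-\pi s(ab-s^2)\le\frac\pi2s(b-a)^2$. Also,

$$\int s\,d\mu\le\frac{a}{\pi\sqrt{b^2-a^2}}.\tag{D5}$$

Hence

$$0\le C(K)-a\int_0^1\arctan(a\sigma)\,\Xi(\sigma)\,d\sigma\le\frac{a(b-a)^2}{2\sqrt{b^2-a^2}}.\tag{D6}$$

From (9), (D1) and (D2),

$$\pi t_0\ge\int_0^a\frac{\arctan s}{s}\,ds,\qquad\frac{t_1}{t_0}\le\frac{1+\kappa}{1-\kappa}.\tag{D7}$$

In the regime of (11), these force $a\to0$ and $\kappa\to1$. Then $\Xi\to1$ pointwise, and dominated convergence gives $t_0\sim a/\pi$. The right-hand side of (D6) is $o(a^2)$, so $C(K)\sim a^2/2$. Since $t_0^2\sim\tau_0$, this proves (11).

*Narrow intervals.* In the regime of (12), $\ell\to0$, and $a$ stays bounded by (D7). The density in (D1) is $\arctan(a\sigma)/\sigma$ times an increasing function of $\sigma$, so $\ell/m\ge\kappa\arctan(a)/(3a)$. Thus $\kappa\to0$. Elementary integration now gives

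$$m=\tfrac12\big(1+O(\kappa^2)\big)\operatorname{arsinh}a,\qquad b\ell=\tfrac12\big(1+O(\kappa^2)\big)\big(\sqrt{1+a^2}-1\big).$$

Therefore $a\to\sinh2t_0$ and $b\ell\to\sinh^2t_0=\tau_0/(1-\tau_0)$.

For $t\le b$, the square root in $J$ lies between $bt$ and $bt+t^2+2ab$. For $t\ge b$, the integrand of $J$ lies in $[0,b^2/t^2]$. So $J(s)=b\ln b+O(b/s)$, and (D5) gives

$$C(K)=2\ell b\ln b+O(1).$$

Since $\ell$ is asymptotically proportional to $\tau_1-\tau_0$, this proves (12). ∎

## Appendix E: Two-mode squeezed vacuum at low brightness

This appendix proves Proposition 4.

Take a block of $M_0$ copies, heterodyne the returns, and form the idler mode $\hat c$ as in Lemma 5. This processing does not depend on $\eta$. By the Gaussian conditioning formulas of [14], mode $\hat c$ is a displaced thermal state with at most $N_S$ thermal photons and amplitude

$$\sqrt{\frac{\eta N_S(N_S+1)}{1+N_B+\eta N_S}}\;|\xi|,$$

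where $\xi$ is a standard complex Gaussian vector in $\mathbb C^{M_0}$. Fix $n_0$ and let $M_0=\lfloor n_0/N_S\rfloor$. As $N_S\to0$, the state of $\hat c$ converges in trace norm to $|\sqrt{n_0\tau}\rangle$, uniformly for $\eta\in[0,1]$.

Put $E=\pi^2\tau_0/2$ and $d=\delta/4$, where we may assume $\delta<1$. By (A1), we can choose $n_0$ so large that $\ln2\le dn_0E$ and that some test of $|0\rangle$ against $\{|x\rangle:x\ge\sqrt{n_0\tau_0}\}$ has Type-I error at most $d/2$ and Type-II error at most $\frac12e^{-(1-d)n_0E}$. For all sufficiently small $N_S$, applying this test to $\hat c$ gives errors at most $d$ and $e^{-(1-d)n_0E}$.

Divide the $M$ copies into $B=\lfloor M/M_0\rfloor$ blocks. Declare the target absent if at least $(1-2d)B$ blocks do so. The false-alarm probability tends to zero by the law of large numbers. For every $\eta\ge\eta_0$, the miss probability is at most

$$2^Be^{-(1-2d)(1-d)n_0EB}\le e^{-(1-\delta+2d^2)n_0EB}.$$

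Since $n_0B\ge MN_S-n_0$, the claim follows for large $M$. ∎
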